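# A Short Proof of the Lovász–Vempala Theorem on Sampling Logconcave Functions

Claude

*Autonomous unpublished manuscript*

Lovász and Vempala showed that a near-isotropic logconcave function on $\mathbb R^n$ can be sampled with $O^*(n^4)$ evaluations, or $O^*(n^3)$ per point when many points are wanted, and that $O^*(n^5)$ evaluations suffice to reach near-isotropic position. We derive this from the inequalities of Prékopa and Brascamp–Lieb and the matrix Bernstein inequality, without localization, isoperimetry, conductance or heat flow. We also reprove their bound for the ball walk, including its numerical constant, and reduce its dependence on the warmness and the inverse error from quadratic to nearly linear.

## 1 Introduction

A logconcave function that is accessible only through its values can be sampled in polynomial time by a random walk. Lovász and Vempala [17] proved this with no assumption of smoothness. Their argument develops a long series of estimates for logconcave densities and constructs a smoothed minorant of the density. It then applies an isoperimetric inequality, which rests on the localization lemma, and converts the resulting conductance bound into a mixing time.

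How much of this is needed? Later work gives a different route and better exponents. Kook and Vempala [11, 12] run the *in-and-out* walk of [14], a form of the proximal sampler [15], on the epigraph of $-\ln f$. They follow divergences along the heat flow and its time reversal, and take Klartag's bound on the Poincaré constant [10] as an input. Faster algorithms for cold starts and rounding [13, 16] need further machinery. Our aim is to obtain the bounds of [17] with as little as possible.

The main theorem comes from two short arguments. First, along the in-and-out walk, the conditional probability of ending in a given set is a martingale whose increments have *nondecreasing* variances. The first increment is therefore small, so the walk forgets where it started. Second, a single homothety bounds the measure of every neighborhood of the epigraph, and with it the cost of a step. The same homothety gives a large convex set on which the ball walk does not get stuck. On that set we compare the ball walk with a gradient by the Cauchy–Schwarz inequality.

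Much of the material has precedents.

- The lifted walk and the homothety are from [11, 14], and the scheme of growing balls is from [7, 9].
- The martingale argument is a discrete version of the proof of the reverse Poincaré inequality for diffusions [3, §4.7]. Related estimates for the proximal sampler appear in [6, 18].
- Andrieu and Power [2] transfer Poincaré inequalities to Metropolis chains by smoothing the test function, and section 5 uses this device. Their applications assume a regular potential or a uniform minorization. Neither is available here, so we smooth on a convex part of the epigraph instead.

The nearly linear dependence in Theorem 2.2 appears to be new. The bounds we know for a fixed number of ball walk steps are at least quadratic, even for convex bodies (see [22, Theorem A.2]).

Theorem 2.1 is proved in sections 2–4. Sections 5 and 6 treat the ball walk.

## 2 Results

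### 2.1 Preliminaries.

Let $f=e^{-V}$, where $V:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is convex and $0<\int f<\infty$. After a change on a null set, $V$ is lower semicontinuous. The algorithms are unaffected when $f$ is multiplied by a constant, so in the analysis we take $\min V=0$. Write $\pi_f$ for the distribution with density proportional to $f$, $z_f$ for its centroid and $\Sigma_f$ for its covariance matrix. The unit ball is $B$, and $d_{\rm tv}$ is the total variation distance. A distribution $\sigma$ is *$D$-warm* for $f$ if $\sigma\le D\pi_f$.

Put
$$L_f=\{x: f(x)\ge e^{-2n}\max f\}.$$
For $0<\rho\le R$, we call $f$ *$(\rho,R)$-rounded* if $L_f$ contains a ball of radius $\rho$ and $\operatorname{tr}\Sigma_f\le R^2$.

We call $f$ *near-isotropic up to a factor $c$* if the eigenvalues of $\Sigma_f$ lie in $[1/c,c]$ and $|z_f|\le 1/(4\sqrt c)$. (The definition in [17] uses second moments about the origin. It has to be read with the centroid there, since otherwise it admits arbitrarily thin slabs.)

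The function is given by an evaluation oracle, and time is the number of oracle calls. We are also given a point $x_0$ and numbers $0<\rho\le R$ with
$$x_0+\rho B\subseteq L_f,\qquad \mathsf E_{\pi_f}|X-x_0|^2\le R^2. \tag{1}$$
For near-isotropic $f$ this is no assumption: by Lemma 3.2 we can take $x_0=0$, $\rho=1/(4\sqrt c)$ and $R^2=2cn$. For general $f$, some such information is needed even to find the support. The rounding algorithm of [17] needs a ball in the smaller set $\{f\ge\frac12\max f\}$, to which it first applies the algorithm of [9].

### 2.2 The random walks.

The following is the main theorem of [17]. The asterisk hides powers of the logarithms of $n$, $N$, $1/\varepsilon$ and $R/\rho$.

**Theorem 2.1** *Let $0<\varepsilon\le 1/2$.*

(a) *If $f$ is near-isotropic up to a fixed factor, then in expected time $O^*(n^4+Nn^3)$ we can generate $N$ points whose joint distribution is within $\varepsilon$ of $\pi_f^{\otimes N}$ in total variation. Thus one point costs $O^*(n^4)$, and the amortized cost is $O^*(n^3)$ when $N\ge n$.*

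(b) *For any logconcave $f$, in expected time $O^*(n^5)$ we can find an affine map that, with probability at least $1-\varepsilon$, makes $f$ near-isotropic up to a factor $2$.*

*The same bounds, multiplied by $1/\varepsilon$, hold for the worst-case time.*

A step of the *ball walk* from $x$ proposes a uniform point $y\in x+rB$ and accepts it with probability $\min(1,f(y)/f(x))$. We do not need to make this walk lazy.

**Theorem 2.2** *Suppose that the eigenvalues of $\Sigma_f$ lie in $[1/c,c]$. Let $\sigma$ be $D$-warm, let $0<\varepsilon\le1/2$, and put $\tau=\ln(16D/\varepsilon)$. Let $\sigma^m$ be the distribution after $m$ steps of the ball walk with radius $r=(128cn\tau)^{-1/2}$, started from $\sigma$. Then $d_{\rm tv}(\sigma^m,\pi_f)<\varepsilon$ whenever*
$$m\ \ge\ 2\cdot10^5c^2n^3\tau^6e^\tau\ =\ 3.2\cdot10^6\,c^2n^3\,\frac D\varepsilon\,\ln^6\frac{16D}\varepsilon .$$

Since $\tau^6e^{-\tau}\le(6/e)^6<116$, this threshold is less than $6\cdot10^9c^2n^3D^2/\varepsilon^2$. So the condition $m>10^{10}c^2D^2n^3\varepsilon^{-2}\ln(1/\varepsilon)$ of [17, Theorem 2.2] is sufficient.

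Theorem 2.1 calls a sampler many times, each time with a very small error. For this we use the in-and-out walk, whose cost is polylogarithmic in the inverse error. Suppose that $f$ is $(\rho,R)$-rounded, and rescale $\mathbb R^n$ so that $\rho=1$. For a parameter $\tau\ge3$, put
$$K=\{(x,t): V(x)\le nt\},\qquad \eta=\frac1{n\sqrt{32\tau}},\qquad \Delta=3\tau\sqrt{R^2+6}, \tag{2}$$
$$k=\lceil2\Delta^2/\eta^2\rceil,\qquad T=k\lceil2\tau\rceil .$$
In the original units, $T=O(n^2(R/\rho)^2\tau^4)$.

**Algorithm A** (input: a point $x$).

- Let $z=(x,(V(x)+E)/n)$, where $E$ is a standard exponential variable.
- Repeat $T$ times:
  - *Out:* draw $y$ from $N(z-n\eta^2e_{n+1},\eta^2I)$.
  - *In:* draw from $N(y,\eta^2I)$ until a point of $K$ appears, and let $z$ be this point. If $\lfloor e^\tau\rfloor$ draws fail, give up and return $x$.
- Return the first $n$ coordinates of $z$.

**Theorem 2.3** *If the input $X$ is $D$-warm, then Algorithm A takes expected time at most $5DT$, and its output $Y$ satisfies*
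$$\mathsf E\,d_{\rm tv}\big(\operatorname{law}(Y\mid X),\pi_f\big)\le 9DTe^{-\tau}.$$

In particular, the output is nearly independent of the input.

### 2.3 Classical inequalities.

We use three published results. They are stated below in the forms we need.

**Prékopa** [19]. Marginals and convolutions of logconcave functions are logconcave. A distribution $\pi$ with logconcave density satisfies $\pi(\lambda S+(1-\lambda)S')\ge\pi(S)^\lambda\pi(S')^{1-\lambda}$ for Borel sets $S,S'$ and $0<\lambda<1$.

**Brascamp–Lieb** [5]. If the density of $Y$ is $e^{-|y-y_0|^2/2s^2}$ times a logconcave function, then $\operatorname{Var}\phi(Y)\le s^2\,\mathsf E|\nabla\phi(Y)|^2$ for every Lipschitz $\phi$.

**Matrix Bernstein** [21]. Let $Y_1,\dots,Y_N\in\mathbb R^n$ be i.i.d., with $|Y_j|^2\le M$ and $\mathsf EY_jY_j^T\preceq I$. For $0<\kappa\le1$, we have $\|\frac1N\sum_jY_jY_j^T-\mathsf EY_1Y_1^T\|\le\kappa$ except with probability $2n\,e^{-\kappa^2N/3M}$.

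Prékopa's inequality contains Borell's tail bound [4]. If $C$ is a centrally symmetric convex set with $\pi(C)\ge8/9$, and $sC$ is its dilate about its center, then
$$\pi((sC)^c)\le8^{-(s+1)/2}\le e^{-s-1}\qquad(s\ge1). \tag{3}$$
Indeed, apply the inequality to the inclusion $\frac2{s+1}(sC)^c+\frac{s-1}{s+1}C\subseteq C^c$. By Markov's inequality, $C$ can be the ball of radius $3(\mathsf E|X-a|^2)^{1/2}$ about any point $a$.

### 2.4 Cold starts and isotropic position.

Covariances are estimated by the following standard variant of Rudelson's theorem [20].

**Lemma 2.4** *Let $\tau$ be at least a sufficiently large constant times $\ln 2n$, and let $N\ge n\tau^4$. Let $\bar X$ and $S$ be the empirical mean and covariance of $N$ independent points from $\pi_f$. With probability at least $1-4Ne^{-\tau}$, the map $x\mapsto S^{-1/2}(x-\bar X)$ makes $f$ near-isotropic up to a factor $2$.*

**Proof.** By affine invariance, assume $z_f=0$ and $\Sigma_f=I$. Replace each point of norm greater than $3\tau\sqrt n$ by $0$. By (3), this alters the sample with probability at most $Ne^{-\tau}$, and it alters $\mathsf EXX^T$ by $O(n\tau^2e^{-\tau})$. Apply matrix Bernstein with $M=9\tau^2n$ and $\kappa^2=27/\tau$; it fails with probability at most $2ne^{-\tau}$.

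The mean $\bar X$ is logconcave with $\mathsf E|\bar X|^2=n/N$, so $|\bar X|\le3/\tau$ except with probability $e^{-\tau}$. Outside these three events, $|\bar X|$ and $\|S-I\|$ are at most $1/10$, which suffices. □

Given (1), let $f_i$ be the restriction of $f$ to $x_0+R_iB$, where
$$R_i=\frac\rho n\Big(1+\frac1{60n}\Big)^i,\qquad i=0,\dots,p-1,$$
and $R_{p-1}$ is the first of these radii to exceed $5R$. Put $f_p=f$. Then $p=O^*(n)$.

Lemma 3.4 will show that the uniform distribution on $x_0+R_0B$ is $e^4$-warm for $f_0$, and that
$$\pi_{f_i}\le\tfrac{20}{19}\pi_{f_{i+1}},\qquad \tfrac{19}{20}\Sigma_{f_i}\preceq\Sigma_{f_{i+1}}\preceq40\,\Sigma_{f_i}. \tag{4}$$
Both algorithms below start from a uniform point of $x_0+R_0B$. Each run of Algorithm A takes the most recent point as its input.

**Algorithm B** (sampling).

- Run A once on each of $f_0,\dots,f_{p-1}$.
- Run A $N$ times on $f$, and return these $N$ points.

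**Algorithm C** (rounding). Let $N=\lceil n\tau^4\rceil$. For $i=0,\dots,p$:

- Run A $N+1$ times on $f_i$, in the current coordinates.
- Change coordinates by the map of Lemma 2.4, computed from the first $N$ of these points.

**Proof of Theorem 2.1.** We first specify the parameters given to A.

In Algorithm B, put $\rho_i=\min(\rho,R_i)$. Conditioning on a ball about $x_0$ cannot increase the second moment about $x_0$. Hence $\operatorname{tr}\Sigma_{f_i}\le\min(R,R_i)^2$, and $f_i$ is $(\rho_i,\rho_iR/\rho)$-rounded. Here $R/\rho=O(\sqrt n)$.

In Algorithm C, $f_0$ is $(R_0,R_0)$-rounded. Once $f_{i-1}$ is near-isotropic up to a factor $2$, the eigenvalues of $\Sigma_{f_i}$ lie in $[1/4,80]$ by (4). Then $f_i$ is $(1/4,9\sqrt n)$-rounded by Lemma 3.2.

So every run has at most $T=O(n^3\tau^4)$ steps. The number of runs is $q=p+N$ in B, and $q=(p+1)(N+1)$ in C.

Consider an ideal execution, in which every run of A returns a fresh exact sample. There, the input of each run is $e^4$-warm. It is also independent of the current coordinates; this is the purpose of the extra point in each phase of C.

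Couple the real and ideal executions optimally, one run at a time. Call it a *mishap* if they separate, or if the conclusion of Lemma 2.4 fails in some phase. By Theorem 2.3 and Lemma 2.4, a mishap has probability $O(qTe^{-\tau})$. This is at most $\varepsilon/2$ for a suitable $\tau=O^*(1)$. The runs begun before any mishap take total expected time at most $\Lambda=5e^4qT$.

Abort the computation if it reaches time $2\Lambda/\varepsilon$. By Markov's inequality, this adds at most $\varepsilon/2$ to the error. The expected time is now at most $\Lambda+(\varepsilon/2)(2\Lambda/\varepsilon)=2\Lambda$. Finally, $\Lambda=O^*(n^4+Nn^3)$ for B and $\Lambda=O^*(n^5)$ for C. □

## 3 The geometry of the epigraph

Define a measure on all of $\mathbb R^{n+1}$ by
$$d\mu=\frac{ne^{-nt}\,dx\,dt}{\int f},$$
and let $\nu$ be its restriction to $K$. Then $\nu$ is a logconcave probability distribution. Under $\nu$, the point $x$ has distribution $\pi_f$, and $nt-V(x)$ is an independent standard exponential variable.

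### 3.1 Height and inradius

The first lemma is well known.

**Lemma 3.1** *We have $\mathsf E_{\pi_f}V\le n$ and $\mathsf E_\nu t^2\le6$.*

**Proof.** The variable $s=nt$ has density proportional to $e^{-s}\operatorname{vol}\{V\le s\}$. Shrinking toward a minimizer of $V$ shows that $\operatorname{vol}\{V\le s\}/s^n$ is nonincreasing. So $s$ is stochastically smaller than a variable with density $s^ne^{-s}/n!$. Hence $\mathsf EV+1=\mathsf Es\le n+1$, and $\mathsf Es^2\le(n+1)(n+2)\le6n^2$. □

The next proof uses the same survival function computation as [16, Lemma 2.1].

**Lemma 3.2** *If $\Sigma_f\succeq I/c$, then $L_f$ contains the ball of radius $1/(2\sqrt c)$ about $z_f$.*

**Proof.** Assume $z_f=0$. Fix a unit vector $u$, let $X\sim\pi_f$, and let $m$ be the median of $\xi=u\cdot X$. Put $b=\mathsf E(X\mid\xi\ge m)$. By Jensen's inequality, $V(b)\le2\mathsf EV\le2n$, so $b\in L_f$. Since $\mathsf E\xi=0$, we have $u\cdot b=\mathsf E|\xi-m|$.

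The function $F(s)=\mathsf P(\xi-m\ge s)$ is logconcave with $F(0)=1/2$. So $F(s+s')\le2F(s)F(s')$ for $s,s'\ge0$. Integrating over $s$ and $s'$ gives
$$\mathsf E(\xi-m)_+^2\le4\big(\mathsf E(\xi-m)_+\big)^2.$$
Adding the same inequality for $-\xi$, we get
$$1/c\le\mathsf E(\xi-m)^2\le4(\mathsf E|\xi-m|)^2=4(u\cdot b)^2.$$
Thus the support function of the closed convex set $L_f$ is at least $1/(2\sqrt c)$ in every direction. □

### 3.2 A homothety

From now on $B\subseteq L_f$, which can be arranged by translating and scaling. We use the parameters (2), with $R^2\ge\operatorname{tr}\Sigma_f$, and write $\delta=e^{-\tau}$. Let $\Omega$ be the ball of radius $\Delta$ about $(z_f,0)$. By Lemma 3.1 and (3),
$$\nu(\Omega^c)\le\delta/e. \tag{5}$$
Since $V\ge0$ everywhere and $V\le2n$ on $B$, convexity gives
$$V\Big(\frac{x+w}{1+d}\Big)\le V(x)+2nd\qquad(|w|\le d). \tag{6}$$

**Lemma 3.3** *Let $W\in\mathbb R^{n+1}$ be a random vector with $\mathsf P(u\cdot W\ge d)\le e^{-d^2/2\eta^2}$ for all unit vectors $u$ and all $d>0$. Put $\ell(z)=\mathsf P(z+W\in K)$. Then*
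$$\int_{\mathbb R^{n+1}}\min(1,\ell/\delta)\,d\mu\le3.3 .$$

**Proof.** By (6), the map $(x,t)\mapsto(x/(1+d),\,t+3d)$ sends the $d$-neighborhood of $K$ into $K$. It multiplies $\mu$ by $(1+d)^{-n}e^{-3nd}\ge e^{-4nd}$. So the function $\psi(z)=4n\operatorname{dist}(z,K)$ satisfies $\mu\{\psi\le s\}\le e^s$.

Separating $z$ from $K$ by a hyperplane gives $\ell\le e^{-\tau\psi^2}$. Hence $\ell/\delta\le e^{\tau(1-\psi^2)}\le e^{2\tau(1-\psi)}$, and the integral is at most
$$\int_1^\infty2\tau e^{2\tau(1-s)}\mu\{\psi\le s\}\,ds\le\frac{2\tau e}{2\tau-1}<3.3 .\qquad\square$$

**Lemma 3.4** *The functions $f_i$ of section 2.4 satisfy (4), and the uniform distribution on $x_0+R_0B$ is $e^4$-warm for $f_0$.*

**Proof.** Assume $x_0=0$ and $\rho=1$. For $|w|\le1/n$, convexity gives $V(w)\le V(0)+2$, and then $V(w)\ge2V(0)-V(-w)\ge V(0)-2$. This proves the last assertion.

Using (6) with $w=0$ and $d=1/(60n)$, and changing variables, we get
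$$\int f_i\ge e^{-3nd}\int f_{i+1}\ge\tfrac{19}{20}\int f_{i+1}.$$
For $i=p-1$, the same conclusion follows from Markov's inequality. Thus $\pi_{f_i}\le\frac{20}{19}\pi_{f_{i+1}}$, which implies $\Sigma_{f_i}\preceq\frac{20}{19}\Sigma_{f_{i+1}}$.

Finally, let a linear function $\xi$ have mean $a$ and variance $v$ under $\pi_{f_i}$. The slab $|\xi-a|\le5\sqrt v$ has $\pi_{f_{i+1}}$-measure at least $\frac{24}{25}\cdot\frac{19}{20}>\frac89$. By (3),
$$\mathsf E_{\pi_{f_{i+1}}}(\xi-a)^2\le25v\Big(1+\int_1^\infty2se^{-s-1}ds\Big)\le40v.\qquad\square$$

## 4 Forgetting the starting point

Let $Q^k_z$ be the distribution after $k$ steps of the in-and-out walk from $z$, when the walk is never allowed to give up.

**Lemma 4.1** *For all $z,z'\in\mathbb R^{n+1}$ and $k\ge1$,*
$$d_{\rm tv}(Q^k_z,Q^k_{z'})\le\frac{|z-z'|}{\eta\sqrt{8k}}.$$

**Proof.** Both halves of a step have the same form. From $z$ we move to a point $Y\sim N(z+b,\eta^2I)$ conditioned on a convex set, where $b$ and the set do not depend on $z$. For bounded $\phi$, write $H\phi(z)=\mathsf E\phi(Y)$. Differentiation gives $\nabla H\phi(z)=\eta^{-2}\operatorname{Cov}(\phi(Y),Y)$. Therefore
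$$\eta^2|\nabla H\phi(z)|^2\ \le\ \operatorname{Var}\phi(Y)\ \le\ \eta^2\,\mathsf E|\nabla\phi(Y)|^2. \tag{7}$$
The right inequality, for Lipschitz $\phi$, is Brascamp–Lieb. The left one follows by Cauchy–Schwarz from its special case $\operatorname{Var}(u\cdot Y)\le\eta^2|u|^2$. The left inequality also shows that $H\phi$ is Lipschitz.

Let $Y_0=z,Y_1,\dots,Y_{2k}$ be the positions after successive half-steps. Fix a measurable set $S$, and put $\phi_j(y)=\mathsf P(Y_{2k}\in S\mid Y_j=y)$. Then $\phi_j(Y_j)$ is a martingale with values in $[0,1]$. So the variances
$$v_j=\mathsf E\big(\phi_{j+1}(Y_{j+1})-\phi_j(Y_j)\big)^2\qquad(0\le j<2k)$$
have sum at most $1/4$. By (7), for $j<2k-1$,
$$v_j\le\eta^2\,\mathsf E|\nabla\phi_{j+1}(Y_{j+1})|^2\le v_{j+1}.$$
Hence $\eta^2|\nabla\phi_0(z)|^2\le v_0\le1/(8k)$. This holds for every $z$, and $\phi_0(z)=Q_z^k(S)$. □

**Proof of Theorem 2.3.** Let $\varphi$ be the density of $W\sim N(0,\eta^2I)$, and let $\ell(y)=\mathsf P(y+W\in K)$. Write $\mu(\cdot)$ for the density of $\mu$. If $z\sim\nu$ and $y$ is the following out-point, then their joint density is
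$$1_K(z)\,\mu(z)\,\varphi(y-z+n\eta^2e_{n+1})=e^{-n^2\eta^2/2}\,\mu(y)\,1_K(z)\,\varphi(y-z).$$
So the in-step resamples $z$ from its conditional distribution given $y$, and $\nu$ is stationary. Moreover, $y$ has density at most $\ell$ with respect to $\mu$.

Let $Z_0,Z_1,\dots$ be the walk that never gives up, started from the lifted input. The law of $Z_0$ is at most $D\nu$, and hence so is the law of every $Z_j$. By Lemma 3.3, the number $J$ of draws in any one in-step satisfies
$$\mathsf E\min(J,1/\delta)\le D\int\min(1/\ell,1/\delta)\,\ell\,d\mu\le4D.$$
This proves the time bound. By Markov's inequality, it also shows that the algorithm gives up with probability at most $4DT\delta$.

By Lemma 4.1 and the choice of $k$, we have $d_{\rm tv}(Q_z^k,Q_{z'}^k)\le1/2$ for $z,z'\in\Omega$. Coupling an arbitrary distribution $\alpha$ optimally with $\nu$, we obtain
$$d_{\rm tv}(\alpha Q^k,\nu)\le\tfrac12d_{\rm tv}(\alpha,\nu)+\alpha(\Omega^c)+\nu(\Omega^c).$$
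Apply this to $\alpha=\operatorname{law}(Z_{jk}\mid Z_0)$ and average over $Z_0$. By (5), the numbers $d_j=\mathsf E\,d_{\rm tv}(\operatorname{law}(Z_{jk}\mid Z_0),\nu)$ satisfy $d_{j+1}\le d_j/2+2D\delta$. So $d_{\lceil2\tau\rceil}\le5D\delta$. Projecting to $\mathbb R^n$ and adding the probability of giving up completes the proof. □

Theorem 2.1 is now fully proved.

## 5 Smoothing a test function

We turn to Theorem 2.2, where $\tau\ge\ln32$. By Lemma 3.2, we can translate, and scale by $2\sqrt c$, so that $B\subseteq L_f$ and $R^2=4c^2n$. In these units,
$$r=\eta\sqrt n,\qquad\Delta^2\le90c^2n\tau^2.$$
We use the elementary cap estimate $\mathsf P(u\cdot\theta\ge s)\le e^{-ns^2/2}$ for $s\ge0$, a fixed unit vector $u$, and a uniform unit vector $\theta\in\mathbb R^n$. It shows that Lemma 3.3 applies to $W=(U,0)$, with $U$ uniform in $rB$. From now on,
$$\ell(x,t)=\mathsf P\big(V(x+U)\le nt\big).$$

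**Lemma 5.1** *The set $G=K\cap\Omega\cap\{\ell\ge\delta\}$ is convex, and $\nu(G)\ge1-7\delta$.*

**Proof.** By Prékopa's theorem, $\{\ell\ge\delta\}$ is convex. If $z$ lies outside this set, then so does at least one of $z\pm W$. For $Z\sim\nu$, the point $Z+W$ has density $\ell$ with respect to $\mu$, because $W$ is symmetric and horizontal. Hence, by Lemma 3.3,
$$\nu\{\ell<\delta\}\le2\,\mathsf P\big(\ell(Z+W)<\delta\big)=2\int_{\ell<\delta}\ell\,d\mu\le6.6\,\delta.$$
Now add (5). □

Let $P$ be the transition operator of the ball walk, and let $h$ be a bounded measurable function on $\mathbb R^n$. For a stationary step $(X_0,X_1)$, put
$$\mathcal E(h)=\mathsf E\big(h(X_1)-Ph(X_0)\big)^2=\operatorname{Var}_{\pi_f}h-\operatorname{Var}_{\pi_f}Ph.$$
We regard $Ph$ also as a function of $(x,t)$ that does not depend on $t$.

**Lemma 5.2** *There is a Lipschitz function $g:G\to[\inf h,\sup h]$ with*
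$$\int_G(g-Ph)^2\,d\nu\le2\cdot\frac{4\mathcal E(h)}{3\delta},\qquad\int_G|\nabla g|^2\,d\nu\le800n^2\tau^2\cdot\frac{4\mathcal E(h)}{3\delta}.$$

**Proof.** Soften the indicators of $K$ and of $rB$ to
$$a(y,t)=\min\big(1,e^{4(nt-V(y))}\big),\qquad\omega(w)=2\big(1-|w/r|^n\big)_+,$$
and define
$$g(x,t)=\frac{\int h(y)\,a(y,t)\,\omega(y-x)\,dy}{\int a(y,t)\,\omega(y-x)\,dy}.$$
Fix $(x,t)\in G$. Let $\langle\cdot\rangle$ denote the average over $y\in x+rB$ with weight $a(y,t)$, so that $g=\langle h\omega\rangle/\langle\omega\rangle$. The uniform average of $a$ on this ball is at least $\ell(x,t)\ge\delta$. Hence $\langle\cdot\rangle$ has density at most $a/\delta\le1/\delta$ with respect to the uniform distribution. We bound both integrands in terms of
$$\gamma^2=\big\langle(h-Ph(x))^2\big\rangle.$$

*The value of $g$.* The logconcave function $a(\cdot,t)$ attains its maximum at $x$. So both $a$ and $\omega$ are nonincreasing along each ray from $x$. On each ray, $\omega$ has mean $1$, since $|U/r|^n$ is uniform in $[0,1]$. Two nonincreasing functions are positively correlated, so $\langle\omega\rangle\ge1$. In particular, the denominator of $g$ is bounded below on $G$, and $g$ is Lipschitz there.

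As $0\le\omega\le2$, the variance of $\omega$ is at most $1$. Therefore
$$(g-\langle h\rangle)^2\le\big(\langle h\omega\rangle-\langle h\rangle\langle\omega\rangle\big)^2\le\big\langle(h-\langle h\rangle)^2\big\rangle.$$
Since $\gamma^2=\langle(h-\langle h\rangle)^2\rangle+(\langle h\rangle-Ph(x))^2$, it follows that
$$(g-Ph(x))^2\le2\gamma^2,\qquad\big\langle(h-g)^2\big\rangle\le2\gamma^2. \tag{8}$$

*The gradient of $g$.* For a unit vector $u\in\mathbb R^n$, we have almost everywhere
$$u\cdot\nabla_xg=-\frac{\langle(h-g)\,u\cdot\nabla\omega\rangle}{\langle\omega\rangle},\qquad\partial_tg=\frac{\langle(h-g)\,\omega\,\partial_t\ln a\rangle}{\langle\omega\rangle}.$$
Here $|\omega\,\partial_t\ln a|\le8n$ and $|u\cdot\nabla\omega|\le2|\xi|/\eta$, where $\xi=\sqrt n\,u\cdot(y-x)/|y-x|$. By the cap estimate,
$$\langle\xi^2\rangle\le\int_0^\infty\min\big(1,2e^{\tau-s/2}\big)\,ds=2\tau+2\ln2+2\le3\tau.$$
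Cauchy–Schwarz and (8) now give
$$|\nabla g|^2\le2\gamma^2\big(12\tau/\eta^2+64n^2\big)\le800n^2\tau^2\gamma^2. \tag{9}$$

*The integral of $\gamma^2$.* For all $x$ and $y$,
$$\int_{nt\ge V(x)}a(y,t)\,ne^{-nt}\,dt\le\min\big(f(x),\tfrac43f(y)\big).$$
The first bound uses $a\le1$, and the second is the integral over all $t$. Consequently,
$$\int_G\gamma^2\,d\nu\le\frac4{3\delta}\int\mathsf E_U\Big[\min\Big(1,\frac{f(x+U)}{f(x)}\Big)\big(h(x+U)-Ph(x)\big)^2\Big]d\pi_f(x).$$
The last integral is the contribution of the accepted moves to $\mathcal E(h)$, so it is at most $\mathcal E(h)$. Together with (8) and (9), this proves the lemma. □

## 6 Proof of the ball walk bound

Variances and norms in this section refer to $\pi_f$. Suppose that $h$ takes values in an interval of length $M$, and let $g$ be given by Lemma 5.2.

We use the perturbation argument of Holley and Stroock [8]. On $G$, the factor $\exp(-|z-(z_f,0)|^2/\Delta^2)$ lies between $1/e$ and $1$. Multiply $\nu|_G$ by this factor, let $b$ be the mean of $g$ under the resulting distribution, and apply Brascamp–Lieb. This gives
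$$\int_G(g-b)^2\,d\nu\le\frac{e\Delta^2}2\int_G|\nabla g|^2\,d\nu.$$
By Lemma 5.2 and the triangle inequality,
$$\int_G(Ph-b)^2\,d\nu\le\big(\sqrt2+20\sqrt e\,\Delta n\tau\big)^2\,\frac{4\mathcal E(h)}{3\delta}\le A\,\mathcal E(h),\qquad A=\tfrac43\cdot10^5c^2n^3\tau^4e^\tau.$$
Outside $G$ we use $|Ph-b|\le M$ and Lemma 5.1. We obtain a weak Poincaré inequality of the kind studied in [1]:
$$\operatorname{Var}Ph\le A\,(\operatorname{Var}h-\operatorname{Var}Ph)+7\delta M^2.$$
Equivalently, $\operatorname{Var}Ph-7\delta M^2\le\frac A{A+1}(\operatorname{Var}h-7\delta M^2)$. The function $Ph$ takes values in the same interval as $h$, so we may iterate. Since $\operatorname{Var}h\le M^2/4$, for $N=\lceil(A+1)\tau\rceil$ we get
$$\operatorname{Var}P^Nh\le7.25\,\delta M^2.$$

Let $h'$ be $P^Nh$ truncated to the interval of length $M/2$ centered at its mean. The inequality $(|s|-M/4)_+\le s^2/M$ gives
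$$\|P^Nh-h'\|_1\le7.25\,\delta M.$$
Thus $N$ steps halve the range of a function, at a small price in $L^1$.

Start with $h_0=d\sigma/d\pi_f$, which takes values in $[0,D]$, and repeat this operation $J=\lfloor\tau/\ln2\rfloor$ times. The errors sum to at most $14.5\,\delta D$. The last function is within $2^{-J-1}D\le\delta D$ of a constant $\beta$. Since $P$ contracts $L^1$ and fixes constants,
$$\|P^mh_0-\beta\|_1\le15.5\,\delta D\qquad(m\ge NJ).$$
By reversibility, $P^mh_0$ is the density of $\sigma^m$ with respect to $\pi_f$. Its mean is $1$, so $|1-\beta|\le\|P^mh_0-\beta\|_1$. Hence
$$d_{\rm tv}(\sigma^m,\pi_f)=\tfrac12\|P^mh_0-1\|_1\le15.5\,\delta D<\varepsilon.$$
Finally, $NJ\le\frac32A\tau^2=2\cdot10^5c^2n^3\tau^6e^\tau$. This proves Theorem 2.2. □
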